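# Relaxed Receding Horizon Approach for Uniformly Mixing Markov Decision Processes: The Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study average reward Markov decision processes (MDPs) with countable state space, finite action space and rewards in $[0,1]$, in which every stationary policy mixes within $\tau$ steps. We determine the worst-case convergence rate of relaxed value iteration, that is, value iteration with the aperiodicity transformation. For a fixed step size in $(0,1)$, the error decays as $\exp(-cn/\tau^{4/3})$, whatever the number of states. The best earlier bound had $\tau^2$ in place of $\tau^{4/3}$. The exponent $4/3$ is exact: we construct finite two-action MDPs whose error decays at this rate forever, and others on which no sequence of step sizes in $(0,1]$ halves the error in $o(\tau^{4/3})$ iterations. For MDPs with holding probabilities at least $1/2$, we show that the worst-case horizon needed by ordinary receding horizon control to be $\epsilon$-optimal is $\Theta(\tau^{4/3}\log(1/\epsilon))$, for large $\tau$ and $\epsilon\le\tau^{-6}$. For finite zero-sum games in which every stationary strategy pair mixes within $\tau$ steps, the worst-case halving time at a fixed step size in $(0,1)$ is instead $\Theta(\tau^2)$.

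**Keywords:** Markov decision process, receding horizon control, infinite horizon average reward, value iteration, mixing time, aperiodicity transformation

## 1 Introduction

We ask how far ahead a controller must plan in order to obtain a nearly optimal average reward. Receding horizon control solves an $H$-stage problem at each decision time and applies the first action. The usual justification is that $H$ only has to be long enough for the system to settle into stationary behavior.

Hernández-Lerma and Lasserre [7] made this precise under a one-step ergodicity condition, which requires the transition laws of any two state-action pairs to overlap. Under the same condition, Chang and Marcus [3] treated approximate solutions of the $H$-stage problem, including rollout and parallel rollout. The condition makes the dynamic programming operator a contraction, but it already fails for a birth-death queue with four states. A more natural hypothesis is that each *stationary* policy mixes within $\tau$ steps. For evaluating one policy, a horizon of order $\tau\log(1/\epsilon)$ is then enough. A finite-horizon optimizer, however, uses time-varying policies, and the hypothesis does not bound their mixing times.

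Periodicity can prevent value iteration and receding horizon control from converging [5]. The standard safeguard is Schweitzer's aperiodicity transformation [12], which replaces the operator $T$ by $(1-\beta)I+\beta T$. The same structure arises when a continuous-time model is uniformized at a rate above its largest jump rate. For finite models, geometric convergence is known with instance-dependent rates [6, 10, 11, 13]. Without any mixing hypothesis, the rates that do not depend on the number of states are sublinear [9].

The closest result to ours is due to Zurek and Chen [15]. They combine an error bound for the Bellman equation with the asymptotic regularity estimate of [1, 4], and show that relaxed value iteration halves its error every $O(\tau^2)$ steps in finite uniformly mixing MDPs. They also show that a different algorithm, restarted Halpern iteration, needs only $O(\tau)$ steps. For the classical iteration, this leaves the exponent between $1$ and $2$.

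We show that it is $4/3$. The table gives the worst-case number of iterations needed to halve the error, for a fixed step size in $(0,1)$, when all stationary policies or strategy pairs mix within $\tau$ steps.

| Model | Halving time |
|---|---|
| Markov chain (elementary) | $\Theta(\tau)$ |
| MDP (Theorems 3.1, 4.1, 4.2) | $\Theta(\tau^{4/3})$ |
| Finite zero-sum game (Theorem 4.4) | $\Theta(\tau^2)$ |

For MDPs with holding probabilities at least $1/2$, the same exponent governs the loss of receding horizon control, up to a prefactor polynomial in $\tau$ (Theorem 4.3). Thus the planning horizon can have to exceed the time to stationarity by an unbounded factor. The last row shows that the upper bound cannot follow from nonexpansiveness and mixing alone.

The exponent comes from two competing effects. A slowly decaying error behaves like a wave that travels through the state space and takes some time $w$ to pass a given state. Relaxation flattens such a wave at rate $1/w^2$. We show that a controller following an optimal stationary policy gets opportunities to catch the crest at rate at least of order $w/\tau^2$, which lifts the rest of the value function. The sum of these rates is smallest when $w$ is of order $\tau^{2/3}$.

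The proof takes a pointwise maximum of value functions, as parallel rollout does [3], but over horizons rather than policies. Comparing a solution with its linearly penalized time shifts is familiar from Hamilton–Jacobi equations [2]. Bounding value iteration from below along an optimal stationary policy is also classical (see, e.g., [8]).

Section 2 sets up the model. Section 3 defines the relaxed scheme and proves the upper bound. Section 4 gives the matching examples and treats games, and Section 5 records the limits of the results.

## 2 Markov Decision Process

The state set $X$ is countable, the action set $A$ is finite, the reward is $R:X\times A\to[0,1]$, and the transition probabilities are $p(y|x,a)$. Let $B(X)$ be the space of bounded functions on $X$, with supremum norm $\|V\|$ and span $\mathrm{sp}(V)=\sup V-\inf V$. Put
$$P_aV(x)=\sum_y p(y|x,a)V(y),\qquad T(V)(x)=\max_{a\in A}\{R(x,a)+P_aV(x)\}.$$
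Let $\Pi$ be the set of maps $\pi:X\to A$, and let $P_\pi$ be the transition matrix of $\pi$. A policy is *greedy for* $V$ if it attains the maximum in $T(V)$ at every state. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

For a stochastic matrix $P$, let $\delta(P)=\sup_{x,x',G}|P(x,G)-P(x',G)|$. This coefficient is convex and submultiplicative, and $\mathrm{sp}(PV)\le\delta(P)\,\mathrm{sp}(V)$.

**Assumption 2.1** *There is an integer $\tau\ge1$ such that $\delta(P_\pi^\tau)\le1/2$ for every $\pi\in\Pi$.*

The least such $\tau$ is within a factor of two of the usual worst-case mixing time over $\Pi$. The condition of [3, 7] with coefficient $\alpha$ implies Assumption 2.1 with $\tau=\lceil1/(1-\alpha)\rceil$.

Under Assumption 2.1, each $\pi$ has a unique stationary distribution $\mu_\pi$. Its average reward is $J^\pi_\infty=\sum_x\mu_\pi(x)R(x,\pi(x))$ from every initial state. Let $J^*_\infty=\sup_{\pi\in\Pi}J^\pi_\infty$.

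**Lemma 2.1** *Under Assumption 2.1, there is $h\in B(X)$ with $T(h)=h+J^*_\infty$ and $\mathrm{sp}(h)\le2\tau$. If $\pi$ is greedy for $V\in B(X)$, then $J^\pi_\infty\ge\inf_x[T(V)(x)-V(x)]$.*

**Proof:** Both facts are standard. Each optimal discounted value function is attained by some $\pi\in\Pi$, so its span is at most $\sum_{t\ge0}\delta(P_\pi^t)\le2\tau$. Subtract the value at a fixed state and let the discount factor tend to one. A diagonal argument, bounded convergence and the finiteness of $A$ give $T(h)=h+g$ for a constant $g$. Integrating against $\mu_\pi$ gives $J_\infty^\pi\le g$, with equality when $\pi$ is greedy for $h$.

For the second claim, integration against $\mu_\pi$ gives $J^\pi_\infty=\mu_\pi(T(V)-V)$, as in [3, Lemma 3.1]. ∎

We need to know that slowing a chain down preserves mixing. Suppose $\delta(P^\tau)\le1/2$, and let $Y$ be a finite sum of independent Bernoulli variables with means $\beta_i$. Then $\prod_i((1-\beta_i)I+\beta_iP)=E[P^Y]$. Since $\delta(P^j)\le2\cdot2^{-j/\tau}$ and $1-2^{-1/\tau}\ge1/(2\tau)$,
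$$\delta\Big(\prod_i\big((1-\beta_i)I+\beta_iP\big)\Big)\le2\exp\Big(-\frac1{2\tau}\sum_i\beta_i\Big).\tag{1}$$

We also use the following result of Cominetti, Soto and Vaisman [4, Theorem 1], stated with a weaker constant. The case of constant steps is due to Baillon and Bruck [1].

**Theorem 2.1** *Let $S$ be a nonexpansive self-map of a convex set of diameter $s$ in a normed space. Let $u_0$ lie in that set, and let $u_{k+1}=(1-\beta_k)u_k+\beta_kS(u_k)$ with $\beta_k\in[0,1]$. Then*
$$\|S(u_n)-u_n\|\le s\Big(\sum_{k<n}\beta_k(1-\beta_k)\Big)^{-1/2}.$$

## 3 Relaxed Receding Horizon Control

Given $V_0\in B(X)$ and step sizes $\beta_n\in(0,1]$, *relaxed value iteration* is
$$V_{n+1}=(1-\beta_n)V_n+\beta_nT(V_n).\tag{2}$$
We write $t_n=\sum_{k<n}\beta_k$, called the *clock*, and $\sigma_n=\sum_{k<n}\beta_k(1-\beta_k)$.

When $V_0=0$, we call a policy that is greedy for $V_{H-1}$ a *relaxed receding $H$-horizon control*. For $\beta_n\equiv1$ this is the ordinary receding $H$-horizon control. For $\beta_n\equiv\beta$ it is the ordinary receding $H$-horizon control of the MDP with transitions $(1-\beta)I+\beta P_a$ and rewards $\beta R$.

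**Assumption 3.1** *For some $\theta\in(0,1)$, one of the following holds:*

*(i) $\beta_n\le1-\theta$ for all $n$;*

*(ii) $\beta_n=1$ for all $n$, and the holding probabilities satisfy $p(x|x,a)\ge\theta$ for all $x$ and $a$.*

### 3.1 Analysis of relaxed receding horizon control

Define the error $u_n=V_n-h-t_nJ^*_\infty$ and the operator $S(u)=T(h+u)-h-J^*_\infty$. Then
$$u_{n+1}=(1-\beta_n)u_n+\beta_nS(u_n).\tag{3}$$
Explicitly, $S(u)(x)=\max_a\{P_au(x)-\Delta(x,a)\}$, where
$$\Delta(x,a)=J_\infty^*+h(x)-R(x,a)-P_ah(x)\ge0.$$

Let $\pi^*$ be greedy for $h$, with transition matrix $P_*$ and stationary distribution $\mu$. Since $\Delta(x,\pi^*(x))=0$, for every $u$ there is $\pi\in\Pi$ such that
$$P_*u\le S(u)\le P_\pi u.\tag{4}$$
The operator $S$ is monotone, commutes with adding constants, and fixes $0$. In particular it is nonexpansive. Put
$$M_n=\sup u_n,\qquad m_n=\mu u_n,\qquad \ell_n=\|S(u_n)-u_n\|.$$
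By (4), $M_n$ is nonincreasing, while $\inf u_n$ and $m_n$ are nondecreasing. Also
$$\ell_{n+1}\le\|u_{n+1}-u_n\|+\|S(u_n)-u_{n+1}\|=\ell_n.$$

The first lemma says that the error comes to vary slowly with the horizon.

**Lemma 3.1** *Under Assumptions 2.1 and 3.1, $\ell_n\le\mathrm{sp}(u_k)/\sqrt{\theta(t_n-t_k)}$ for all $k<n$.*

**Proof:** The set $\{u:\inf u_k\le u\le\sup u_k\}$ is convex, invariant under $S$, and has diameter $\mathrm{sp}(u_k)$. In case (i), apply Theorem 2.1.

In case (ii), write $S=\theta I+(1-\theta)S'$. The operator $S'$ is again monotone, commutes with adding constants, and fixes $0$. Apply Theorem 2.1 to $S'$ with step $1-\theta$, and use $S-I=(1-\theta)(S'-I)$. ∎

Next we show that the optimal chain soon meets a state where the error is nearly maximal for *some* recent horizon.

**Lemma 3.2** *Let Assumption 2.1 hold. Suppose $s>0$, $\mathrm{sp}(u_a)\le s$ and $t_b-t_a>128\tau$. Let*
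$$G=\Big\{x:\max_{a\le n\le b}u_n(x)\ge M_b-s/16\Big\}.$$
*From any initial state, the chain $P_*$ visits $G$ by time $\tau$ with probability at least $1/4$.*

**Proof:** Let $\eta=s/(128\tau)$ and
$$W(x)=\max_{a\le n\le b}\{u_n(x)-\eta(t_b-t_n)\}.$$
We claim that $S(W)\ge W-\eta$. Fix $x$ and a maximizing index $n$. Since $\eta(t_b-t_a)>s$, the term with index $a$ is smaller than the term with index $b$, so $n>a$.

Comparing the terms $n$ and $n-1$ and using (3), we get $r:=S(u_{n-1})(x)-u_{n-1}(x)\ge-\eta$. By monotonicity,
$$\begin{aligned}S(W)(x)&\ge S(u_{n-1})(x)-\eta(t_b-t_{n-1})\\&=u_n(x)+(1-\beta_{n-1})r-\eta(t_b-t_n)-\eta\beta_{n-1}\ \ge\ W(x)-\eta.\end{aligned}$$
This proves the claim. By (4), some $\pi\in\Pi$ satisfies $P_\pi W\ge W-\eta$.

Let $\bar W=\sup W$, which is at least $M_b$, and let $G'=\{W\ge\bar W-s/16\}\subset G$. Let $\pi'\in\Pi$ agree with $\pi$ on $G'$ and with $\pi^*$ elsewhere. Run $\pi'$ from a state $x_0$ with $W(x_0)\ge\bar W-s/128$, and let $\zeta$ be the exit time from $G'$. Optional stopping gives
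$$E[\bar W-W(x_{\zeta\wedge\tau})]\le s/128+\eta\tau=s/64.$$
Hence $\Pr(\zeta\le\tau)\le1/4$, and $P_{\pi'}^\tau(x_0,G')\ge3/4$.

Assumption 2.1, applied to $\pi'$, now gives $P^\tau_{\pi'}(x,G')\ge1/4$ for every $x$. The policies $\pi'$ and $\pi^*$ agree until the first visit to $G'$, and the lemma follows. ∎

Each such visit raises the stationary mean of the error. If the error varies slowly, a visit is useful for a whole interval of horizons, and the rise is proportionally larger.

**Lemma 3.3** *Let Assumption 2.1 hold, and let $s>0$ and $0<w\le\tau$. Suppose $\mathrm{sp}(u_k)\le s$ and $\ell_k\le s/(16w)$. Then $\mathrm{sp}(u_n)\le s/2$ whenever $t_n-t_k\ge2\cdot10^6\,\tau^2/w$.*

**Proof:** Let $a$, $b$ and $k'$ be the first indices with
$$t_a\ge t_k+8\tau,\qquad t_b>t_a+128\tau,\qquad t_{k'}\ge t_k+139\tau.$$
Then $t_b+\tau\le t_{k'}\le t_k+140\tau$. We prove that
$$\mathrm{sp}(u_{k'})\le\frac s2\qquad\text{or}\qquad m_{k'}-m_k\ge\frac{ws}{10^4\tau}.\tag{5}$$
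This suffices. The hypotheses hold again at $k'$, and $m_n$ can rise by at most $s$ in total. So the first alternative occurs within $10^4\tau/w+1$ blocks, each of clock length at most $140\tau$.

Let $e_i=S(u_i)-P_*u_i\ge0$ and $\bar P_{i,j}=\prod_{l=i}^{j-1}((1-\beta_l)I+\beta_lP_*)$. Iterating (3) gives
$$u_j=\bar P_{k,j}u_k+\sum_{i=k}^{j-1}\beta_i\bar P_{i+1,j}e_i.\tag{6}$$
In particular, $e=\sum_{i=k}^{k'-1}\beta_ie_i$ satisfies $\mu e=m_{k'}-m_k$. By (1) and the invariance of $\mu$,
$$\|\bar P_{k,j}u_k-m_k\|\le2\exp(-4)\,s\le s/16\qquad(j\ge a).\tag{7}$$
Thus $u_b\ge m_k-s/16$. If $M_b<m_k+s/4$, the first alternative of (5) holds. Assume from now on that $M_b\ge m_k+s/4$.

Take $x$ in the set $G$ of Lemma 3.2, and choose $n\in[a,b]$ with $u_n(x)\ge M_b-s/16$. Let $\mathcal I=\{j\ge n:t_j<t_n+w\}$. Every $j\in\mathcal I$ is less than $k'$, and $\sum_{j\in\mathcal I}\beta_j\ge w$. For such $j$ we have $\|u_j-u_n\|\le w\ell_k\le s/16$, so $u_j(x)\ge m_k+s/8$. By (6) and (7),
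$$\frac s{16}\le\sum_{i=k}^{j-1}\beta_i\bar P_{i+1,j}e_i(x)\qquad(j\in\mathcal I).\tag{8}$$

Take independent Bernoulli trials indexed by $k\le l<k'$, with success probabilities $\beta_l$, and let $Y$ be the number of successes. Regard $\beta_j\bar P_{i+1,j}$ as a polynomial in $P_*$. The coefficient of $P_*^d$ is the probability that the $(d+1)$st success after trial $i$ occurs at trial $j$. For different $j$ these events are disjoint, and each implies $Y>d$.

Multiplying (8) by $\beta_j$ and summing over $\mathcal I$ therefore gives
$$\frac{ws}{16}\le\sum_{d\ge0}\Pr(Y>d)\,P_*^de(x)=E_x\sum_{d<Y}e(x_d)\qquad(x\in G),$$
where $(x_d)$ is the chain $P_*$, independent of $Y$.

Now start that chain from $\mu$. By Lemma 3.2 and the strong Markov property at the first visit to $G$,
$$\frac{ws}{64}\le E_\mu\sum_{d<\tau+Y}e(x_d)=(\tau+t_{k'}-t_k)\,\mu e\le141\tau\,(m_{k'}-m_k).$$
This gives the second alternative of (5). ∎

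Balancing Lemmas 3.1 and 3.3 gives the main upper bound.

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, and put $\Lambda=\tau^{4/3}\theta^{-1/3}$.*

*a) For every $V_0\in B(X)$ and $n\ge0$,*
$$\mathrm{sp}(V_n-h)\le2\exp(-ct_n/\Lambda)\,\mathrm{sp}(V_0-h).$$

*b) Suppose $V_0=0$, $\|V-V_n\|\le\epsilon$, and $\pi$ is greedy for $V$. Then*
$$0\le J^*_\infty-J^\pi_\infty\le C\exp(-ct_n/\Lambda)+2\epsilon.$$

**Proof:** Let $w_0=(\theta\tau^2)^{1/3}\le\tau$, so that $\Lambda=w_0^2/\theta=\tau^2/w_0$.

For a), suppose the span at some index is $s>0$. After the clock advances by $256\Lambda$, Lemma 3.1 gives $\ell_n\le s/(16w_0)$. After a further $2\cdot10^6\Lambda$, Lemma 3.3 gives span at most $s/2$. The clock overshoots each threshold by at most $1\le\Lambda$. So the span halves in every clock interval of length $C\Lambda$.

For b), we have $\ell_n\le\ell_0=\|T(0)-J^*_\infty\|\le1$ and $\mathrm{sp}(u_0)\le2\tau$. We claim that $\ell_n\le C\exp(-ct_n/\Lambda)$. Since $\ell_n\le1$, we may assume that $t_n/\Lambda$ exceeds a large constant.

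Apply Lemma 3.3 with $w=s/16$, successively for $s=2\tau,\tau,\tau/2,\dots$, as long as $s>w_0$. The clock intervals used are bounded by a geometric series with sum at most $C\tau^2/w_0$. Hence the span is at most $w_0$ by clock time $C\Lambda$.

Let $k$ be the last index with $t_k\le t_n-\Lambda$. Part a), applied from the index just found, gives $\mathrm{sp}(u_k)\le Cw_0\exp(-ct_n/\Lambda)$. Lemma 3.1 gives $\ell_n\le\mathrm{sp}(u_k)/w_0$, which proves the claim.

Finally $T(V)-V\ge J^*_\infty-\ell_n-2\epsilon$, and Lemma 2.1 completes the proof. ∎

Part b) has the form of the approximate receding horizon bound in [3, Theorem 3.1], without the one-step ergodicity condition. Part a) also shows that $h$ is unique up to an additive constant.

In case (i), part a) extends, with other constants, to the state-action iteration used in [15]:
$$Q_{n+1}(x,a)=(1-\beta_n)Q_n(x,a)+\beta_n\big[R(x,a)+P_a(\max\nolimits_{a'}Q_n(\cdot,a'))(x)\big].$$
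Write $Pv$ for the function $(x,a)\mapsto P_av(x)$. The error $z_n=Q_n-R-Ph-(t_n-1)J^*_\infty$ satisfies $z_k=\prod_{i<k}(1-\beta_i)\,z_0+Pv$ for some $v$ with $\mathrm{sp}(v)\le\mathrm{sp}(z_0)$. Restarted from $Pv$, the error equals $P$ applied to the iterates of (3) from $v$. Nonexpansiveness in span then gives
$$\mathrm{sp}(z_n)\le\big(\exp(-t_k)+2\exp(-c(t_n-t_k)/\Lambda)\big)\,\mathrm{sp}(z_0),$$
and we choose $t_k$ nearest to $t_n/2$.

## 4 Examples of Slow Convergence

One construction gives the lower bounds for both MDPs and games. In a finite zero-sum game [14], rewards and transitions also depend on the action of a minimizer, and the maximum in $T$ is replaced by the value of the matrix game. We say that a game satisfies Assumption 2.1 if $\delta(P^\tau)\le1/2$ for the transition matrix $P$ of every pair of randomized stationary strategies. The discounting argument of Lemma 2.1 then gives $T(h)=h+J^*_\infty$ for a constant $J^*_\infty$, and we define $S$ and $u_n$ as before.

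The rewards will be chosen to produce a prescribed initial error. Given $u$ with $\mathrm{sp}(u)=1/2$, set
$$R(x,a)=\tfrac12+P_au(x)-u(x)\in[0,1],\tag{9}$$
and likewise in a game. Every stationary policy then has average reward $1/2$, and $h=-u$. Starting from $V_0=0$ gives $u_0=u$, and $S$ is the dynamic programming operator with zero rewards. As $S$ is positively homogeneous, it suffices to study (3) from any nonconstant $u_0$.

### 4.1 The ring model

Fix an integer $L\ge300$ and $q\in[0,1)$, and write $\bar q=1-q$. Fix an integer $N$ with $L\le\bar qN\le2L$.

The states of the *ring model* are the subsets of $\mathbb Z_N$ with one or two elements. An action selects an element $i$ of the current state, so two actions suffice. A step $\xi$ is then drawn with $\Pr(\xi=k)=\bar qq^{k-1}$ for $k\ge1$. Independently, with probability $1/L$, an *offer* $j$ is drawn uniformly from $\mathbb Z_N$. The next state is
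$$\{i+\xi,\,j+\xi\}\ \text{ if there is an offer},\qquad\{i+\xi\}\ \text{ otherwise}.$$

In the *ring game*, $q=0$ and $N=L$. At each stage the minimizer chooses an arc of $\lfloor L/12\rfloor$ consecutive points, and an offer in that arc is cancelled.

A state does not record which of its elements was offered. A time-varying policy can keep following one rotating point, but a stationary policy cannot refuse all offers.

**Lemma 4.1** *There is an absolute integer $C_0$ such that $\delta(P^{C_0L})\le1/2$ for the transition matrix $P$ of every randomized stationary policy in the ring model. The same holds for every randomized stationary pair in the ring game.*

**Proof:** For $i\ne j$, let $f(i,j)$ be the probability of selecting $j$ at $\{i,j\}$. Thus $f(i,j)+f(j,i)=1$. In the game, let $v(i,j)$ be the probability that the arc chosen at $\{i-1\}$ contains $j-1$. In the ring model, let $v=0$. In both cases $\sum_jv(i,j)\le N/12$. For $d\ne0$, put
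$$r(i,d)=(1-v(i,i+d))f(i,i+d),\qquad\bar r(d)=\frac1N\sum_ir(i,d),\qquad\nu(d)=\frac{\bar r(d)}{2N}.$$
Choose $\nu(0)\ge1/2$ so that $\nu$ is a probability distribution.

*Comparison with a random walk.* Start from a singleton $\{i\}$ and make $M=4L+1$ transitions. Let $Z_k$ be the sum of the first $k$ steps, as an integer. The event $Z_M\le N$ has the probability that a binomial $(N,\bar q)$ variable is at least $M$. This is at most $1/2$ by Markov's inequality.

Given $Z_M=z$, the set $\{Z_1,\dots,Z_{M-1}\}$ is a uniform $(M-1)$-element subset of $\{1,\dots,z-1\}$. For $z>N$ it follows that
$$E\Big[\sum_{k<M}r(i+Z_k,d)\,\Big|\,Z_M=z\Big]=\frac{M-1}{z-1}\sum_{l=1}^{z-1}r(i+l,d)\ge2L\,\bar r(d).$$

Consider the event that exactly one offer occurs, that it comes before the last transition at displacement $d\ne0$ from the current point, and that it is accepted. On this event the final state is $\{i+z+d\}$. Given $Z_M=z>N$, its probability is at least
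$$\frac1{LN}\Big(1-\frac1L\Big)^{M-1}2L\,\bar r(d)\ge\exp(-5)\,\nu(d).$$
The probability of no offer is $(1-1/L)^M\ge\exp(-5)\,\nu(0)$.

Hence, on singletons, $P^M$ dominates $c_1=\exp(-5)/2$ times the kernel of a random walk. The increment of this walk is the sum of a variable with law $\nu$ and an independent copy of $Z_M$ conditioned to exceed $N$.

*Mixing of the random walk.* Let $\chi$ be a nontrivial character of $\mathbb Z_N$, and let $D=\{d:\operatorname{Re}\chi(d)\le1/2\}$. Then $D=-D$ and $0\notin D$. Also $|D|\ge N/3$, because $\sum_d\chi(d)=0$. Pairing $(i,j)$ with $(j,i)$ gives
$$\sum_{d\in D}\bar r(d)\ge\frac{|D|}2-\frac N{12}\ge\frac N{12}.$$
So $\nu(D)\ge1/24$, and
$$1-|\hat\nu(\chi)|^2=\sum_{d,d'}\nu(d)\nu(d')\big(1-\operatorname{Re}\chi(d-d')\big)\ge\nu(0)\nu(D)\ge\frac1{48}.$$
Both $|\hat\nu(\chi)|$ and $\nu(0)$ are thus at most $\varrho=\sqrt{47/48}$. Therefore
$$|\hat\nu(\chi)^k-\nu(0)^k|\le k\varrho^{k-1}|\hat\nu(\chi)-\nu(0)|.$$

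Parseval's identity gives $\sum_\chi|\hat\nu(\chi)-\nu(0)|^2=N\sum_{d\ne0}\nu(d)^2\le1/4$. Let $U$ be the uniform distribution. Applying Cauchy–Schwarz and Parseval to $\nu^{*k}-U-\nu(0)^k(\mathbf 1_{\{0\}}-U)$, which has total mass zero, we obtain
$$\|\nu^{*k}-U\|_1\le k\varrho^{k-1}/2+2\varrho^k.$$
Fix an absolute $k$ for which this is at most $1/2$.

From any state, one transition leads to a singleton with probability at least $1/2$. Any two rows of $P^{kM+1}$ therefore overlap in mass at least $c_1^k/4$. Submultiplicativity of $\delta$ completes the proof. ∎

We also use the ring model *at speed* $\gamma\in[1/3,1]$, whose transitions are $(1-\gamma)I+\gamma P_a$. From now on $\tau$ exceeds a large absolute constant $\tau_0$, and $L=\lfloor\tau/(9C_0)\rfloor$. By Lemma 4.1 and (1), all these models satisfy Assumption 2.1, even for randomized stationary policies.

### 4.2 Arbitrary step sizes

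Take $q=0$, $N=L$ and an integer $w$ with $2\le w<L/2$. Let $F$ be the $L$-periodic function on $\mathbb R$ that equals $(1-z^2/w^2)^2$ for $|z|\le w$ and vanishes on the rest of $[-L/2,L/2]$. Let $u_0(x)=\max_{i\in x}F(i)$, which has span one.

**Lemma 4.2** *For every sequence of step sizes in $(0,1]$,*
$$\mathrm{sp}(u_n)\ge1-\frac{1+16\sigma_n}{w^2}-\omega t_n,$$
*where $\omega=2w/L^2$ in the ring model, and $\omega=0$ in the ring game if $2w\le\lfloor L/12\rfloor$.*

**Proof:** The derivative $F'$ is Lipschitz with constant $8/w^2$, so
$$|(1-\beta)F(z)+\beta F(z+1)-F(z+\beta)|\le4\beta(1-\beta)/w^2.\tag{10}$$
We prove by induction that
$$\max_{i\in x}F(i+t_n)-\frac{8\sigma_n}{w^2}\le u_n(x)\le\sum_{i\in x}F(i+t_n)+\frac{8\sigma_n}{w^2}+\omega t_n.\tag{11}$$
This holds for $n=0$. If $i$ is selected, the next state contains $i+1$. Hence
$$S(u_n)(x)\ge F(i+1+t_n)-8\sigma_n/w^2\qquad(i\in x).$$

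The offers $j$ with $F(j+1+t_n)>0$ form an arc of at most $2w$ points. In the ring model, such an offer has probability at most $2w/L^2$. In the game, the minimizer can cancel all of them. Since $0\le F\le1$,
$$S(u_n)(x)\le\sum_{i\in x}F(i+1+t_n)+\omega+\frac{8\sigma_n}{w^2}+\omega t_n.$$
Together with (3), (10) and $|x|\le2$, these two bounds give (11) for $n+1$.

Finally, some singleton $\{i\}$ has $F(i+t_n)\ge1-1/w^2$, and another has $F(i+t_n)=0$. ∎

**Theorem 4.1** *For every $\tau\ge\tau_0$ there is a finite two-action MDP satisfying Assumption 2.1 with the following property. For $V_0=0$ and every sequence of step sizes in $(0,1]$,*
$$\mathrm{sp}(V_n-h)>\tfrac12\,\mathrm{sp}(V_0-h)\qquad\text{whenever }t_n\le c\tau^{4/3}.$$

**Proof:** Take $w=\lceil L^{2/3}\rceil$ in Lemma 4.2. Since $\sigma_n\le t_n$, the lower bound exceeds $1/2$ for $t_n\le L^{4/3}/40$. ∎

Since $t_n\le n$, this bounds the number of iterations from below. The MDP does not depend on the step sizes, so the result also covers adaptive rules such as line search.

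### 4.3 An exact traveling wave

Theorem 4.1 leaves open whether slow convergence is only a transient. We now construct an error that keeps its shape forever. The geometric steps of the ring model are chosen to cancel the asymmetry of the delay that relaxation introduces.

Let $\Sigma$ denote rotation, so that $\Sigma u(x)=u(x+1)$. It acts on functions on $X$ and on functions on $\mathbb Z_N$, and it commutes with $S$.

**Lemma 4.3** *Let $\tau^{-2}\le\theta<1$, $\beta=1-\theta$ and $\Lambda=\tau^{4/3}\theta^{-1/3}$. Consider the ring model with $q=2\theta/(1+\theta)$ and $N=2\lceil L/(2\bar q)\rceil$. There are a nonconstant $u\in B(X)$, a number $\beta_0\in[\bar q,\beta]$ and a number $\lambda\in[\exp(-C\beta/\Lambda),1]$ such that*
$$(1-\beta_0)u+\beta_0S(u)=\lambda\Sigma u+\text{constant}.\tag{12}$$

**Proof:** Let $\mathcal Du(i)$ be the expected value of $u$ at the next state when $i$ is selected. Let $\mathcal M\phi(x)=\max_{i\in x}\phi(i)$. Then $S=\mathcal M\mathcal D$. Put $K=E[\Sigma^\xi]$ and $K^*=E[\Sigma^{-\xi}]$. We have $(\Sigma-qI)K^*=\bar qI$ and $\mathcal D\mathcal M=K\Phi$, where
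$$\Phi(\phi)(i)=\Big(1-\frac1L\Big)\phi(i)+\frac1{LN}\sum_j\max\{\phi(i),\phi(j)\}.$$

*An eigenvector of $KK^*\Phi$.* Write $|i|$ for the cyclic distance from $i$ to $0$. For $0\le k<N/2$, let $\mathbf 1_k$ be the indicator of $\{|i|\le k\}$. These sets are nested. So for $\phi=\sum_ka_k\mathbf 1_k$ with $a_k\ge0$,
$$\Phi(\phi)=\sum_k(1-\kappa_k)a_k\mathbf 1_k+\text{constant},\qquad\kappa_k=\frac{2k+1}{LN}.$$

The operator $KK^*$ is convolution with the law $\psi$ of $\xi-\xi'$ modulo $N$, where $\xi'$ is an independent copy of $\xi$. This law is proportional to $q^{|i|}+q^{N-|i|}$, so it is nonincreasing in $|i|$. Taking successive differences of the even function $\psi*\mathbf 1_k$ gives
$$KK^*\mathbf 1_k=\sum_{0\le l<N/2}\Gamma_{lk}\mathbf 1_l+\text{constant},\qquad\Gamma_{lk}=\psi(l-k)-\psi(l+k+1).$$
The cyclic distance of $l+k+1$ from $0$ exceeds $|l-k|$. Hence $\Gamma$ is nonnegative. It is also symmetric, with column sums at most one.

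Let $\rho\le1$ be the spectral radius of $\Gamma\,\mathrm{diag}(1-\kappa_k)$. A nonnegative Perron eigenvector of this matrix gives a nonconstant $\phi$ with
$$KK^*\Phi(\phi)=\rho\phi+\text{constant}.\tag{13}$$

*A lower bound on $\rho$.* Let $w=\max\{1,(\theta L^2)^{1/3}\}$ and $b=\lceil2w/\bar q\rceil$. Then $2w\le\bar qb\le3w$ and $2\le b<N/2$. Take the test vector $a_k=\max\{0,\min(k,b-k)\}$. Extend it to a function $\tilde a$ on $\mathbb Z_N$ by $\tilde a(k)=a_k$ and $\tilde a(-1-k)=-a_k$. Then
$$(\Gamma a)_l=(\psi*\tilde a)(l),\qquad\|\tilde a\|_2^2\ge b^3/8,\qquad\|\Sigma\tilde a-\tilde a\|_2^2\le2b.$$
We have $\|\Sigma^j\tilde a-\tilde a\|_2^2\le j^2\|\Sigma\tilde a-\tilde a\|_2^2$ for every integer $j$, and $\operatorname{Var}\xi=q/\bar q^2$. Since $q\le2\theta$,
$$\frac{\langle a,\Gamma a\rangle}{\langle a,a\rangle}=1-\frac{E\|\Sigma^{\xi-\xi'}\tilde a-\tilde a\|_2^2}{2\|\tilde a\|_2^2}\ge1-\frac{16q}{\bar q^2b^2}\ge1-\frac{8\theta}{w^2}\ge1-\frac{8w}{L^2}.$$

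This bounds from below the spectral radius of the principal submatrix of $\Gamma$ on the indices $k<b$. On those indices $\kappa_k\le6w/L^2$. The spectral radius of a nonnegative matrix is monotone in its entries, so
$$1-\rho\le14w/L^2\le\min\{1/2,\ C/\Lambda\}.$$
The last step uses $w\le L^{2/3}$, $w\le(\theta\tau^2)^{1/3}$ and $L\ge c\tau$.

*The wave.* Let $u=K^*\mathcal M\phi$. The linear map $\mathcal D$ commutes with rotations, so (13) gives $\mathcal Du=\rho\phi+\text{constant}$. In particular $u$ is nonconstant. Up to additive constants,
$$S(u)=\rho\,\mathcal M\phi=\frac\rho{\bar q}(\Sigma u-qu).$$
For $\beta_0=\bar q/(\bar q+\rho q)$, the multiples of $u$ on the left of (12) cancel. Thus (12) holds with
$$\lambda=\frac{\rho}{\bar q+\rho q}=1-\beta_0(1-\rho).$$
As $1/2\le\rho\le1$, we have $\bar q\le\beta_0\le\bar q/(\bar q+q/2)=\beta$. The bound on $\lambda$ follows. ∎

**Theorem 4.2** *Let $\tau\ge\tau_0$ and $0<\beta\le1-\tau^{-2}$. There is a finite two-action MDP satisfying Assumption 2.1 such that, for $V_0=0$, constant step size $\beta$, and all $n\ge0$,*
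$$\mathrm{sp}(V_n-h)\ge\exp\Big(-\frac{C\beta(1-\beta)^{1/3}\,n}{\tau^{4/3}}\Big)\,\mathrm{sp}(V_0-h)>0.$$

**Proof:** Use the model of Lemma 4.3 at speed $\gamma=\beta_0/\beta$. This lies in $[1/2,1]$ because $\bar q\ge\beta/2$. Scale $u$ to have span $1/2$, and define the rewards by (9).

A step of size $\beta$ at speed $\gamma$ is a step of size $\beta_0$ at speed one. By (12), homogeneity and rotation invariance, $u_n=\lambda^n\Sigma^nu+\text{constant}$. ∎

Theorem 3.1 a), with $\theta=1-\beta$, is therefore sharp in $\tau$, $\beta$ and $n$ together in this range, up to the constant in the exponent. The slow rate also affects the policy, and not only the values.

**Theorem 4.3** *For every $\tau\ge\tau_0$ and $H\ge1$ there is a finite two-action MDP satisfying Assumption 2.1, with all holding probabilities at least $1/2$, in which every ordinary receding $H$-horizon control $\pi_H$ satisfies*
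$$J^*_\infty-J^{\pi_H}_\infty\ge\tau^{-5}\exp(-CH/\tau^{4/3}).$$

**Proof:** Apply Lemma 4.3 with $\beta=1/2$. Then $\bar q=1/3$, $N\le4L$ and $\beta_0\in[1/3,1/2]$. Run the model at speed $\beta_0$, with $\mathrm{sp}(u)=1/2$ and rewards (9). Ordinary value iteration from zero has error $\lambda^n\Sigma^nu$, up to constants.

In the $H$-stage problem at $x^\circ=\{i,j\}$, the value of selecting $i$ exceeds that of selecting $j$ by
$$\beta_0\rho\lambda^{H-1}\big(\phi(i+H-1)-\phi(j+H-1)\big).$$
Since $\mathrm{sp}(\phi)\ge\mathrm{sp}(u)$, we can choose $i$ and $j$ so that this gap is at least $\lambda^H/12$.

Now lower the reward for selecting $i$ at $x^\circ$ by $\lambda^H/(24H)$. Rewards stay in $[0,1]$, since they were at least $1/4$. Every $H$-stage action value falls by between $0$ and $\lambda^H/24$, so $\pi_H$ still selects $i$. A policy that selects $j$ still earns $1/2$. Hence
$$J^*_\infty-J_\infty^{\pi_H}=\mu_{\pi_H}(x^\circ)\,\frac{\lambda^H}{24H}.$$

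Stationary distributions do not depend on the speed, so we estimate this one at speed one. With probability at least $\exp(-5)$, there is no offer in $N$ transitions. Independently, any given integer in $\{1,\dots,N\}$ is a partial sum of the steps with probability $1/3$. From any state, the singleton $\{i-1\}$ is thus visited within $N$ transitions with probability at least $c$. Its stationary mass is therefore at least $c/N$.

From $\{i-1\}$, the next state is $x^\circ$ with probability at least $1/(3LN)$. So $\mu_{\pi_H}(x^\circ)\ge c\tau^{-3}$. The claim follows from $1/H\ge\tau^{-4/3}\exp(-H/\tau^{4/3})$, for $\tau_0$ large enough. ∎

Consider the class of MDPs that satisfy Assumption 2.1 and have holding probabilities at least $1/2$. By Theorems 3.1 and 4.3, the least horizon that makes receding horizon control $\epsilon$-optimal throughout this class is
$$\Theta\big(\tau^{4/3}\log(1/\epsilon)\big)\qquad\text{for }\tau\ge\tau_0,\ \ \epsilon\le\tau^{-6}.$$
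The upper bound holds for all $\epsilon\le1/2$.

### 4.4 Zero-sum games

The proof of Theorem 3.1 uses one fixed policy $\pi^*$ with $S(u)\ge P_*u$ for all $u$. A game need not have such a strategy pair, and the exponent changes.

**Theorem 4.4** *Consider (2) with arbitrary step sizes in $(0,1]$.*

*a) In every finite zero-sum game satisfying Assumption 2.1, $\mathrm{sp}(V_n-h)\le\frac12\mathrm{sp}(V_0-h)$ whenever $\sigma_n\ge256\tau^2$.*

*b) For every $\tau\ge\tau_0$ there is such a game, independent of the step sizes, in which $V_0=0$ gives $\mathrm{sp}(V_n-h)>\frac12\mathrm{sp}(V_0-h)$ whenever $\sigma_n\le c\tau^2$.*

**Proof:** For a) we follow the route of [15] and combine an error bound with Theorem 2.1. Let $s=\mathrm{sp}(u)>0$ and $\ell=\|S(u)-u\|$.

Pair the maximizer's optimal one-stage strategy for $h+u$ with the minimizer's for $h$. The resulting matrix $P$ satisfies $Pu\ge S(u)\ge u-\ell$. The opposite pairing gives $P'$ with $P'u\le u+\ell$. Use the first pair on $G=\{u\ge\min u+s/2\}$ and the second pair elsewhere.

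By optional stopping, the chain started at a maximum of $u$ leaves $G$ by time $\tau$ with probability at most $2\ell\tau/s$. Started at a minimum, it enters $G$ by time $\tau$ with at most the same probability. Assumption 2.1 gives $1-4\ell\tau/s\le1/2$, that is, $s\le8\tau\ell$. Theorem 2.1 now yields
$$\mathrm{sp}(u_n)\le8\tau\,\mathrm{sp}(u_0)/\sqrt{\sigma_n}.$$

For b), take the ring game and $w=\lfloor L/24\rfloor$ in Lemma 4.2. The lower bound exceeds $1/2$ for $\sigma_n\le w^2/40$. ∎

With $\beta_n\equiv1$ we have $\sigma_n=0$. Unrelaxed value iteration therefore never halves its error in the ring game, although every stationary pair mixes.

## 5 Concluding Remarks

For an uncontrolled chain, (1) shows that the error halves in clock time $O(\tau)$, and a two-state chain shows that this order is attained. With a fixed step size in $(0,1)$, one optimizer raises the worst-case exponent to $4/3$, and an opponent raises it to $2$. Choosing a horizon from the settling time of stationary policies is thus justified for evaluating a base policy in rollout, but not for solving the finite-horizon problem exactly.

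The lower bounds concern the iteration (2). They do not apply to anchored methods such as the restarted Halpern iteration of [15]. For arbitrary step sizes we have bounded only the time to halve the error, and the matching factor $\log(1/\epsilon)$ is proved for constant steps. Theorem 4.3 has a polynomial prefactor, so it does not determine the horizon needed for a constant loss. The absolute constants are large, and we have not tried to reduce them.
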